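# A sharp memory threshold for quasi-maximum likelihood estimation of linear processes under moving average conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the central limit theorem for the Gaussian quasi-maximum likelihood (QML) estimator extends among linear processes with memory parameter $d$. We consider identifiable, uniformly invertible and smoothly parametrized models whose moving average coefficients, together with their derivatives in the parameter, are $O(k^{d-1+\delta})$ for every $\delta>0$. The innovations are i.i.d. with four moments. We prove that the usual central limit theorem holds for all such models if and only if $d<(3-\sqrt5)/4$. Between this value and $1/4$, the worst rate of convergence is $n^{-(1-d)(1-2d)+o(1)}$. The lower bound comes from an explicit model and remains valid for $1/4\le d<1/2$.

**Keywords:** Long memory process, Linear process, Conditional sum of squares, Rates of convergence, Weighted inequalities

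## 1 Introduction

The parametric theory of long-memory time series began with Fox and Taqqu (1986, see [9]), who proved the asymptotic normality of Whittle's estimator for Gaussian processes. Dahlhaus (1989, see [7]) treated the exact likelihood, and Giraitis and Surgailis (1990, see [10]) treated linear processes. Under their smoothness conditions on the spectral density, the rate is $\sqrt n$ for every memory parameter $d\in(0,1/2)$.

The Gaussian QML estimator, also called the conditional sum of squares estimator, replaces the unobserved past by zeros in the autoregressive form of the model. Robinson (2005, 2006, see [19], [20]) showed that this truncation is negligible for stationary fractional models with a regular short-memory factor. Hualde and Robinson (2011, see [16]) covered arbitrary memory parameters for fractional processes started at time zero, and Boubacar Maïnassara *et al.* (2021, see [4]) covered FARIMA processes with weak white noise. Rates slower than $\sqrt n$ are known for estimators of this family when the process is a nonlinear function of a Gaussian process [11] or when the model is misspecified [6], [18].

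Bardet and Tchabo MBienkeu (2023, see [1]) proposed to treat all long-memory linear processes. Their limit theorems assume that the autoregressive coefficients decay like $k^{-1-d}$. The passage to general linear processes is their Proposition 2.1, which deduces this decay from the condition $a_k=L(k)k^{d-1}$ on the moving average coefficients. We will see that this deduction fails, even for invertible filters. It is therefore natural to ask what is true when the decay assumptions are placed on the moving average coefficients themselves.

We answer this question for uniformly invertible, identifiable and smoothly parametrized models (Assumptions (L1)–(L4) below), with i.i.d. innovations having four moments. Set
$$
\alpha(d)=(1-d)(1-2d),\qquad d_c=\frac{3-\sqrt5}{4}\simeq0.191,\qquad\text{so that }\alpha(d_c)=\tfrac12 .
$$
The estimator is consistent for every $d<1/2$. For $d<d_c$ it satisfies the usual central limit theorem, even when the autoregressive coefficients are not summable. For every $d\ge d_c$ we give a correctly specified model in which that theorem fails, including with Gaussian noise. When $d>d_c$, the error in this model is at least of order $n^{-\alpha(d)}$, and when $d_c<d<1/4$ no model has a worse exponent. To our knowledge, neither side of this threshold was known.

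The counterexample uses an oscillating power series of Hardy (1913, see [14] and Chapter V of [21]). The upper bound uses the weights of Helson and Szegő (1960, see [15]). Its main step is to show that invertibility of the filters *near* the true parameter forces the logarithmic derivative of the filter to be dominated by such weights, up to an arbitrarily small power of $n$.

Section 2 describes the models and the examples, Section 3 states the results on the estimator, and Section 4 concludes. The proofs are gathered in Section 5.

## 2 Long-memory linear models

Let $(\varepsilon_t)_{t\in\mathbb Z}$ be i.i.d. with $\mathbb E\varepsilon_0=0$, $\mathbb E\varepsilon_0^2=1$ and $\mu_4=\mathbb E\varepsilon_0^4<\infty$. Let $\Theta\subset\mathbb R^p$ be a product of compact intervals, $\gamma^*$ an interior point of $\Theta$, and $\sigma^*>0$. We consider
$$
X_t=\sigma^*\sum_{k\ge0}a_k(\gamma^*)\,\varepsilon_{t-k},\qquad A_\gamma(z)=\sum_{k\ge0}a_k(\gamma)z^k,\qquad a_0\equiv1, \tag{2.1}
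$$
with real coefficients. The model is called **admissible** if the following assumptions hold.

- **(L1)** $a_k(\gamma)\sim L_\gamma(k)\,k^{d(\gamma)-1}$, where $L_\gamma$ is positive and slowly varying and $d:\Theta\to(0,1/2)$ is continuous.
- **(L2)** Each $a_k$ is $\mathcal C^\infty$ on $\Theta$. For every multi-index $\nu$, including $\nu=0$, and every $\delta>0$, we have $|\partial^\nu a_k(\gamma)|\le C_{\nu,\delta}\,k^{d(\gamma)-1+\delta}$ for all $k\ge1$ and $\gamma\in\Theta$.
- **(L3)** There is $c_0>0$ such that $|A_\gamma(z)|\ge c_0$ for $|z|<1$ and $\gamma\in\Theta$.
- **(L4)** $A_\gamma=A_{\gamma^*}$ only if $\gamma=\gamma^*$, and the vectors $\partial_\gamma a_k(\gamma^*)$, $k\ge1$, span $\mathbb R^p$.

We write $d^*=d(\gamma^*)$ and $A=A_{\gamma^*}$. The autoregressive coefficients are defined by $1/A_\gamma(z)=1-\sum_{k\ge1}u_k(\gamma)z^k$.

**Remark 2.1.** Assumption (L2) is the moving average counterpart of Assumption (A) in [1], with derivatives of all orders. Assumption (L3) holds whenever $\sup_\gamma\sum_k|u_k(\gamma)|<\infty$, as is the case in [1] and [20].

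Our examples perturb a standard long-memory filter $F_\gamma$ by two series. For $0<b<1/2$, put
$$
H(z)=\sum_{k\ge1}h_kz^k,\qquad h_k=k^{b-1}\cos\Big(\frac{k\pi}2+k^{2b}\Big),
$$
$$
D(z)=e^{i\phi}(1+iz)^{-b}+e^{-i\phi}(1-iz)^{-b}-2\cos\phi,\qquad \phi=\frac\pi4+\arg F_{\gamma^*}(i).
$$
Both have real coefficients of order $O(k^{b-1})$ and vanish at $0$. For a small $\eta>0$, define
$$
A_\gamma=F_\gamma+\eta H+(\gamma-\gamma^*)D,\qquad \gamma\in\Theta=[\gamma^*-\eta,\gamma^*+\eta]. \tag{2.2}
$$
Fix $d\in(0,1/2)$. We use two choices of $F_\gamma$.

**Example 1 (an affine family).** Take $b=d$, $\gamma^*=0$ and $F_\gamma(z)=(1-z)^{-d}\big(1-\log(1-z)\big)$. Then $a_k(\gamma)$ is affine in $\gamma$, and $a_k(\gamma)\sim k^{d-1}\log k/\Gamma(d)$.

**Example 2 (a perturbed FARIMA process).** Take $b<d$, $\gamma^*=d$ and $F_\gamma(z)=(1-z)^{-\gamma}$. The unknown parameter is now the memory parameter, and $a_k(\gamma)\sim k^{\gamma-1}/\Gamma(\gamma)$ as soon as $\Theta\subset(b,1/2)$.

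**Proposition 2.1.** *For $\eta$ small enough, Examples 1 and 2 are admissible with $d^*=d$, and all their coefficients $a_k(\gamma)$ are positive. Nevertheless, $\sum_k|u_k(\gamma^*)|=\infty$.*

From now on, $\eta$ is fixed as in the proof of this proposition.

**Remark 2.2.** Proposition 2.1 of [1] would make $(u_k(\gamma^*))$ regularly varying with index $-1-d$, and hence summable. It therefore needs an additional hypothesis. Inoue [17], for instance, works under monotonicity conditions on both sequences. Theorems 3.1 and 3.2 of [1] assume the decay of $(u_k)$ directly, and our examples do not contradict them.

## 3 Asymptotic behavior of the QML estimator

### 3.1 Definition of the estimator

Given $X_1,\dots,X_n$, let
$$
S_n(\gamma)=\sum_{t=1}^n\Big(X_t-\sum_{k=1}^{t-1}u_k(\gamma)X_{t-k}\Big)^2 .
$$
As in [1], the QML estimator consists of a measurable minimizer $\widehat\gamma_n$ of $S_n$ over $\Theta$, together with $\widehat\sigma_n^2=S_n(\widehat\gamma_n)/n$. We also set
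$$
G(z)=\frac{\partial_\gamma A_{\gamma^*}(z)}{A(z)}=\sum_{k\ge1}g_kz^k,\qquad M^*=\sum_{k\ge1}g_k\,{}^tg_k .
$$
The matrix $M^*$ is finite by (L2) and (L3), and positive definite by (L4). It is the matrix of [1] whenever the assumptions of that paper also hold.

### 3.2 Consistency and asymptotic normality

**Theorem 3.1.** *In every admissible model, $\widehat\sigma_n^2\to\sigma^{*2}$ in probability and, for every $\delta>0$,*
$$
\widehat\gamma_n-\gamma^*=O_{\mathbb P}\big(n^{-1/4}\sqrt{\log n}+n^{d^*-1/2+\delta}\big).
$$

For $d^*<1/4$, this preliminary rate can be improved.

**Theorem 3.2.** *Consider an admissible model.*

*(i) If $d^*<d_c$, then*
$$
\sqrt n\begin{pmatrix}\widehat\gamma_n-\gamma^*\\ \widehat\sigma_n^2-\sigma^{*2}\end{pmatrix}\xrightarrow[n\to\infty]{\mathcal L}\mathcal N\left(0,\begin{pmatrix}(M^*)^{-1}&0\\0&\sigma^{*4}(\mu_4-1)\end{pmatrix}\right). \tag{3.1}
$$

*(ii) If $d_c\le d^*<1/4$, then $\widehat\gamma_n-\gamma^*=O_{\mathbb P}(n^{-\alpha(d^*)+\delta})$ for every $\delta>0$.*

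### 3.3 Case of a memory parameter at or above the threshold

For real random variables $\xi_n$ and numbers $x_n>0$, we write $\xi_n\gtrsim_{\mathbb P}x_n$ if
$$
\lim_{c\downarrow0}\ \liminf_{n\to\infty}\ \mathbb P(\xi_n\ge cx_n)=1 .
$$

**Theorem 3.3.** *The following statements hold for every law of $\varepsilon_0$ allowed in Section 2.*

*(i) In Example 1 with $d_c<d<1/2$, we have $|\widehat\gamma_n-\gamma^*|\gtrsim_{\mathbb P}n^{-\alpha(d)}$.*

*(ii) In Example 2 with $d_c<b<d$ and $3b-2b^2>2d$, we have $|\widehat\gamma_n-d|\gtrsim_{\mathbb P}n^{-\alpha(b)}$.*

*(iii) In Example 1 with $d=d_c$, we have $\liminf_n\mathbb P(\widehat\gamma_n>\gamma^*)>1/2$.*

For any $d\in(d_c,1/2)$, the conditions in (ii) hold when $b$ is close enough to $d$. The loss of the $\sqrt n$ rate can thus affect the memory parameter itself. Theorems 3.2 and 3.3 together give the threshold.

**Corollary 3.1.** *Let $0<d<1/2$. The convergence (3.1) holds in every admissible model with $d^*=d$ if and only if $d<d_c$. If $d_c<d<1/4$, the exponent in Theorem 3.2(ii) is optimal: in Example 1,*
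$$
\frac{\log|\widehat\gamma_n-\gamma^*|}{\log n}\xrightarrow[n\to\infty]{\mathbb P}-(1-d)(1-2d).
$$

**Remark 3.1.** The exponent has a simple interpretation in Example 1. At lags of order $n$, the sequence $(h_k)$ oscillates at frequencies within $O(n^{2d-1})$ of $\pi/2$. The unobserved past leaves a residual with squared norm of order $n^{2d}$ in this band, where $D$ has size $n^{d(1-2d)}$. The score is therefore shifted by $n^{3d-2d^2}$, which reaches $\sqrt n$ at $d=d_c$.

**Remark 3.2.** Other estimators do attain the rate $\sqrt n$ in these examples. The series $X_t-X_{t-4}$ has the bounded transfer function $\sigma^*(1-z^4)A_\gamma$, so its sample autocorrelations are $\sqrt n$-consistent by (5.2) below. At least one of its autocorrelations has a nonzero derivative at $\gamma^*$. Otherwise $\operatorname{Re}G$ would be constant on the circle, whereas it is unbounded near $i$ by (5.6). Inverting this autocorrelation gives a $\sqrt n$-consistent estimator on a neighborhood of $\gamma^*$.

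## 4 Conclusion

Under the moving average conditions (L1)–(L4), the central limit theorem of [1] extends to all models exactly when $d<(3-\sqrt5)/4$. The worst-case exponent of convergence is $\min\{1/2,(1-d)(1-2d)\}$ for every $d<1/4$.

For $d\ge1/4$ we have not determined this exponent. Theorems 3.1 and 3.3 place it between $1/2-d$ and $(1-d)(1-2d)$, two quantities whose ratio tends to $1$ as $d\to1/2$. We also leave open the value of the threshold when only two derivatives are assumed in (L2).

## 5 Proofs

By scaling, we take $\sigma^*=1$. The letters $C,c$ denote positive constants independent of $n$. Integrals and norms $\|\cdot\|_q$ of functions refer to the normalized Lebesgue measure $\lambda$ on the unit circle, and $\mathcal H^q$ is the Hardy space of the disc. A vector $x\in\mathbb R^n$ is identified with the polynomial $\sum_tx_tz^{t-1}$, so that its Euclidean norm $\|x\|$ equals $\|x\|_2$.

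For $B=\sum_kB_kz^k\in\mathcal H^2$ with real coefficients, let $T(B)$ be the $n\times n$ lower triangular Toeplitz matrix which multiplies by $B$ and keeps the terms of degree less than $n$. Then $T(BB')=T(B)T(B')$. The operator and Hilbert–Schmidt norms satisfy
$$
\|T(B)\|\le\min\Big\{\|B\|_\infty,\sum_{k<n}|B_k|\Big\},\qquad \|T(B)\|_{HS}^2\le n\|B\|_2^2, \tag{5.1}
$$
and $\langle T(B)x,y\rangle=\int Bx\bar y$. We repeatedly use the elementary bound
$$
\operatorname{Var}\Big(\sum_{s,t}Q_{st}\varepsilon_s\varepsilon_t\Big)\le(\mu_4+1)\|Q\|_{HS}^2 . \tag{5.2}
$$
The kernel $K_n(z)=|\sum_{t=1}^nz^t|^2$ satisfies $K_n(e^{iu})\le\min(n^2,\pi^2/u^2)$ for $|u|\le\pi$.

Let $\varepsilon=(\varepsilon_t)_{1\le t\le n}$ and $X=(X_t)_{1\le t\le n}$. Define $Y^B\in\mathbb R^n$ by
$$
Y_t^B=\sum_{j\ge0}B_{t+j}\varepsilon_{-j},\qquad\text{so that}\qquad\mathbb E\|Y^B\|^2=\sum_k\min(k,n)B_k^2 .
$$
We have $X=T(A)\varepsilon+Y^A$ and $S_n(\gamma)=\|e(\gamma)\|^2$, where
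$$
e(\gamma)=T(1/A_\gamma)X=\varepsilon+w(\gamma),\qquad T(A_\gamma)w(\gamma)=T(A-A_\gamma)\varepsilon+Y^A . \tag{5.3}
$$
Each $w_t(\gamma)$ is a function of $(\varepsilon_s)_{s<t}$. The vector $r=w(\gamma^*)=T(1/A)Y^A$ is independent of $\varepsilon$. For any $\kappa\in(d^*,1/2)$, Assumptions (L2) and (L3) give
$$
\mathbb E\|Y^A\|^2+\mathbb E\|r\|^2\le Cn^{2\kappa},\qquad\|T(G_j)\|\le Cn^\kappa, \tag{5.4}
$$
where $G_1,\dots,G_p$ are the coordinates of $G$.

Since $\partial_je(\gamma^*)=-T(G_j)(\varepsilon+r)$, the score decomposes as
$$
-\tfrac12\partial_\gamma S_n(\gamma^*)=Z_n+R_n+O_{\mathbb P}(n^{2\kappa}),\qquad Z_{n,j}=\langle\varepsilon,T(G_j)\varepsilon\rangle,\quad R_{n,j}=\langle r,T(G_j)r\rangle . \tag{5.5}
$$
Indeed, given $r$, the sum of the two cross terms is centered with variance at most $4\|T(G_j)\|^2\|r\|^2$. Moreover $Z_n=O_{\mathbb P}(\sqrt n)$ by (5.1) and (5.2), because $G(0)=0$.

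### 5.1 Proofs of the main results

**Proof of Proposition 2.1.**

**1. Coefficients.** The coefficients of $(1-z)^{-x}$ are $\psi_k(x)=\Gamma(k+x)/(\Gamma(x)\,k!)$. They decrease in $k$. Uniformly on compact subsets of $(0,1)$, they satisfy $\psi_k(x)\sim k^{x-1}/\Gamma(x)$ and $\psi_k^{(l)}(x)=O(k^{x-1}\log^l(k+1))$.

Let $f_k$ be the coefficients of $F=F_{\gamma^*}$. In Example 1,
$$
f_k=\psi_k(d)s_k,\qquad s_k=1+\sum_{j=0}^{k-1}\frac1{d+j},\qquad \frac{f_{k+1}}{f_k}=\frac{k+d+1/s_k}{k+1}<1\quad(k\ge1).
$$
Hence $(f_k)_{k\ge1}$ decreases in both examples. The coefficients of $F_\gamma$ are at least $ck^{b-1}$, while those of $A_\gamma-F_\gamma$ are at most $C\eta k^{b-1}$ in modulus and are asymptotically negligible. This gives positivity, (L1) and (L2) for small $\eta$.

**2. Invertibility.** We have $|F_\gamma|\ge c$ on the disc, since $\operatorname{Re}(1-\log(1-z))\ge1-\log2$. By Lemma 5.4, $H$ is bounded. Thus $E_\gamma=F_\gamma+\eta H$ satisfies $|E_\gamma|\ge|F_\gamma|/2$ for small $\eta$.

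As $z\to i$ in the disc, $D(z)\sim e^{i\phi}(1+iz)^{-b}$, and $|\arg(1+iz)^{-b}|<b\pi/2$. Fix $\vartheta\in(b\pi/2,\pi/4)$. By the choice of $\phi$, there is a neighborhood $\mathcal V$ of $i$ in the disc such that, for all small $\eta$,
$$
|\arg(D/E_\gamma)-\pi/4|\le\vartheta\quad\text{on }\mathcal V .
$$
It follows that $|1+sD/E_\gamma|\ge\sin(\pi/4-\vartheta)$ on $\mathcal V$ for every real $s$. By conjugation the same holds near $-i$. Outside these two neighborhoods $D/E_\gamma$ is uniformly bounded, so there $|1+sD/E_\gamma|\ge1/2$ for $|s|\le\eta$, after decreasing $\eta$. Altogether, on the whole disc,
$$
|A_\gamma|\ge c|F_\gamma|,\qquad \operatorname{Re}(D/A)\ge c|1+z^2|^{-b}-C . \tag{5.6}
$$
This proves (L3). Assumption (L4) holds because $A$ is bounded near $i$, whereas $\partial_\gamma A_{\gamma^*}$ and the $A_\gamma$ with $\gamma\ne\gamma^*$ are not.

**3. Autoregressive coefficients.** Let $\mathcal W$ be the algebra of absolutely convergent Fourier series, and suppose that $\Pi=1/A\in\mathcal W$. Then $\Pi(\pm i)\neq0$. By Lemma 5.4, $(1+z^2)^mH\in\mathcal W$ for some integer $m$. By monotonicity, $(1-z)F\in\mathcal W$.

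The function $g=|\Pi|^2+|1+z^2|^{2m}$ has no zero on the circle, so $1/g\in\mathcal W$ by Wiener's lemma. Now
$$
g\,(1-z)A=(1-z)\overline\Pi+|1+z^2|^{2m}(1-z)(F+\eta H)\in\mathcal W .
$$
Hence $(1-z)A\in\mathcal W$, and then $(1-z)H\in\mathcal W$. The polynomials $1-z$ and $(1+z^2)^m$ are coprime, so $H\in\mathcal W$. This contradicts the relation $h_k^2+h_{k+1}^2\sim k^{2b-2}$ of Lemma 5.4. ∎

**Proof of Theorem 3.1.**

**1. A lower bound for $\|w(\gamma)\|$.** For a smooth map $f$ from $\Theta$ into a Euclidean space, Sobolev's inequality gives
$$
\sup_\Theta\|f\|^2\le C\sum_{|\nu|\le p}\int_\Theta\|\partial^\nu f\|^2d\gamma,
$$
with $C$ depending only on $\Theta$. Put $\varepsilon^{(k)}=T(z^k)\varepsilon$. Taking expectations and using (L2), (5.1) and (5.2), we find that for fixed $j$ and $k$ the suprema over $\Theta$ of
$$
\|T(\partial_jA_\gamma)\varepsilon\|,\qquad\|{}^tT(A_\gamma)\varepsilon^{(k)}\|,\qquad\big|\langle T(A_\gamma)\varepsilon,\varepsilon^{(k)}\rangle-(n-k)a_k(\gamma)\big| \tag{5.7}
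$$
are $O_{\mathbb P}(\sqrt n)$. By independence, $\langle Y^A,\varepsilon^{(k)}\rangle=O_{\mathbb P}(\sqrt n)$ as well. The scalar product of the second identity in (5.3) with $\varepsilon^{(k)}$ therefore yields
$$
\sqrt n\,|a_k(\gamma)-a_k(\gamma^*)|\le O_{\mathbb P}(1)\big(1+\|w(\gamma)\|\big)
$$
uniformly in $\gamma$.

There is a finite $k_0$ such that $\max_{k\le k_0}|a_k(\gamma)-a_k(\gamma^*)|\ge c\|\gamma-\gamma^*\|$ on $\Theta$. Near $\gamma^*$ this follows from the rank condition in (L4), and elsewhere from identifiability and compactness. Consequently, uniformly on $\Theta$,
$$
\sqrt n\,\|\gamma-\gamma^*\|\le O_{\mathbb P}(1)\big(1+\|w(\gamma)\|\big). \tag{5.8}
$$

**2. An upper bound near the minimizer.** Let $\Theta_n$ be an $n^{-2}$-net of $\Theta$ with $O(n^{2p})$ points, and let $\widetilde\gamma_n\in\Theta_n$ be nearest to $\widehat\gamma_n$. We have $\|T(1/A_\gamma)\|\le1/c_0$ and $\|T(A_\gamma-A_{\gamma'})\|\le C\sqrt n\|\gamma-\gamma'\|$. So $S_n$ has Lipschitz constant at most $C\sqrt n\|X\|^2$, and
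$$
S_n(\widetilde\gamma_n)=S_n(\widehat\gamma_n)+o_{\mathbb P}(1)\le S_n(\gamma^*)+o_{\mathbb P}(1)=\|\varepsilon\|^2+O_{\mathbb P}(n^{2\kappa}). \tag{5.9}
$$

We now use the exponential supermartingale of Bercu and Touati [2]. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ and successive conditioning give, for real $s$ and fixed $\gamma$,
$$
\mathbb E\exp\Big(s\langle\varepsilon,w(\gamma)\rangle-\frac{s^2}2\sum_tw_t(\gamma)^2(\varepsilon_t^2+1)\Big)\le1 .
$$
Since $\mu_4<\infty$, we have $\max_{t\le n}(\varepsilon_t^2+1)\le\sqrt n$ with probability tending to one. Take $s=-1/(2\sqrt n)$ and apply Markov's inequality and a union bound. With probability tending to one,
$$
-2\langle\varepsilon,w(\gamma)\rangle\le\tfrac12\|w(\gamma)\|^2+4(2p+1)\sqrt n\log n\qquad\text{for all }\gamma\in\Theta_n .
$$
Together with (5.9), this gives $\|w(\widetilde\gamma_n)\|^2=O_{\mathbb P}(n^{2\kappa}+\sqrt n\log n)$. The rate follows from (5.8). Finally, $S_n(\widetilde\gamma_n)/n=\|\varepsilon+w(\widetilde\gamma_n)\|^2/n\to1$ in probability, so $\widehat\sigma_n^2$ is consistent. ∎

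**Proof of Theorem 3.2.** Fix $\kappa\in(d^*,1/4)$.

**1. Linearization.** Let $\mathcal B_n$ be the ball with center $\gamma^*$ and radius $n^{-1/4}\log n$. By Theorem 3.1 it contains $\widehat\gamma_n$ with probability tending to one. For large $n$, we have $\|T(\partial^\nu A_\gamma)\|\le Cn^\kappa$ for $\gamma\in\mathcal B_n$ and $|\nu|\le3$. By (5.3), (5.4) and (5.7),
$$
\sup_{\mathcal B_n}\|w(\gamma)\|=O_{\mathbb P}(n^{1/4}\log n).
$$

Write $\Lambda_j=T(\partial_jA_\gamma/A_\gamma)$ and $\Lambda_{jl}=T(\partial_j\partial_lA_\gamma/A_\gamma)$. With $e=e(\gamma)$, differentiation gives
$$
\tfrac12\partial_j\partial_lS_n(\gamma)=\langle\Lambda_je,\Lambda_le\rangle+2\langle{}^t\Lambda_je,\Lambda_le\rangle-\langle e,\Lambda_{jl}e\rangle . \tag{5.10}
$$
Let $\Lambda(\gamma)=T(1/A_\gamma)T(\partial^\nu A_\gamma)$ be one of these matrices. On $\mathcal B_n$, each of its two factors is $Cn^\kappa$-Lipschitz in operator norm. Hence, uniformly on $\mathcal B_n$,
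$$
\|\Lambda(\gamma)e(\gamma)-\Lambda(\gamma^*)\varepsilon\|\le Cn^\kappa\Big(\|w(\gamma)\|+\|\gamma-\gamma^*\|\big(\|\varepsilon\|+\|T(\partial^\nu A_{\gamma^*})\varepsilon\|\big)\Big)=o_{\mathbb P}(\sqrt n).
$$
The two factors commute, so the same argument applies to the transposes. The vectors $\Lambda(\gamma^*)\varepsilon$ and ${}^t\Lambda(\gamma^*)\varepsilon$ are $O_{\mathbb P}(\sqrt n)$ by (5.1). We may thus replace $(\gamma,e)$ by $(\gamma^*,\varepsilon)$ in (5.10), with a uniform error $o_{\mathbb P}(n)$.

The three resulting quadratic forms have Hilbert–Schmidt norms $O(n^{\kappa+1/2})=o(n)$. The last two have trace zero, and the trace of the first is $\sum_{k<n}(n-k)g_{k,j}g_{k,l}=nM_{jl}^*+o(n)$. By (5.2), $(2n)^{-1}\partial_\gamma^2S_n\to M^*$ in probability, uniformly on $\mathcal B_n$. Taylor's formula and (5.5) now give
$$
\widehat\gamma_n-\gamma^*=\big((M^*)^{-1}+o_{\mathbb P}(1)\big)\,\frac{Z_n+R_n+o_{\mathbb P}(\sqrt n)}n . \tag{5.11}
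$$

**2. The term $R_n$.** We prove that, for every integer $\ell\ge2$,
$$
\mathbb E|R_{n,j}|\le Cn^{3\kappa-2\kappa^2+8/\ell}. \tag{5.12}
$$
Put $N=n^4$, $\rho=1-1/N$, $B^\rho(z)=B(\rho z)$ and $r'=T(1/A)Y^{A^\rho}$. Then $\mathbb E\|r'\|^2\le Cn^{2\kappa}$. Since $1-\rho^k\le\min(1,k/N)$ and $d^*<1/4$,
$$
\mathbb E\|r-r'\|^2\le\frac{Cn}{\sqrt N}\sum_k\sqrt k\,a_k(\gamma^*)^2\le\frac Cn,\qquad\|T(G_j-G_j^\rho)\|\le\frac{n^{3/2}}N\|G_j\|_2 .
$$
With (5.4), these bounds imply
$$
\mathbb E|R_{n,j}|\le C+\mathbb E|\langle r',T(G_j^\rho)r'\rangle|\le C+\mathbb E\int|r'|^2|G_j^\rho| .
$$

Let $\Phi_\pm$ be the functions of Lemma 5.2, and put $W_\pm=|\Phi_\pm|^{1-1/\ell}$. Since $|\Phi_\pm|\le CN$, that lemma gives
$$
|G_j^\rho|\le CN^{2/\ell}(W_++W_-),\qquad(1+|A^\rho|)W_\pm\le C\sum_{l=0}^{\ell-1}|(\partial_j^lA_{\gamma^*})^\rho| .
$$
Lemma 5.1 applies to $\Psi=\Phi_\pm^{1-1/\ell}$ with $\beta=1-1/\ell$. Its first part yields
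$$
\int|r'|^2W_\pm\le C\int|Y^{A^\rho}|^2W_\pm .
$$

We check the three hypotheses of Lemma 5.3 for $B=A^\rho$ and $W=W_\pm$, with constants independent of $n$. The first follows from (L2) and $\kappa>d^*$. The second is Lemma 5.1(b). For the third, (L2) shows that the coefficients of $\partial_j^lA_{\gamma^*}$ are summable to the power $1/(1-\kappa)$, so $\|(\partial_j^lA_{\gamma^*})^\rho\|_{1/\kappa}\le C$ by the Hausdorff–Young inequality. Lemma 5.3 now proves (5.12).

**3. Conclusion.** Note that $3\kappa-2\kappa^2=1-\alpha(\kappa)$. Taking $\kappa$ close to $d^*$ and $\ell$ large in (5.11) and (5.12) proves (ii).

If $d^*<d_c$, the same choice gives $R_n=o_{\mathbb P}(\sqrt n)$. Taylor's formula then gives $S_n(\widehat\gamma_n)=S_n(\gamma^*)+O_{\mathbb P}(1)=\|\varepsilon\|^2+o_{\mathbb P}(\sqrt n)$. The difference between $Z_n$ and $\sum_{t=1}^n\varepsilon_t\sum_{k\ge1}g_k\varepsilon_{t-k}$ has second moment $\sum_{t\le n}\sum_{k\ge t}\|g_k\|^2=o(n)$. Finally,
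$$
\Big(\varepsilon_t\sum_{k\ge1}g_k\varepsilon_{t-k},\ \varepsilon_t^2-1\Big)_{t\in\mathbb Z}
$$
is a stationary, ergodic, square integrable martingale difference sequence with covariance $\operatorname{diag}(M^*,\mu_4-1)$. The central limit theorem for such sequences [3] proves (3.1). ∎

**Proof of Theorem 3.3.** In all three cases $3b-2b^2>2d$. Fix $\kappa>d$ with $2\kappa<3b-2b^2$. Then $\kappa<\min(2b,1/2)$. We first prove that
$$
R_n\gtrsim_{\mathbb P}n^{3b-2b^2}, \tag{5.13}
$$
by testing $Y^A$ against the vector $v$ of Lemma 5.4(c), namely $v_t=\chi(t/n)Y_t^H$.

**1. The scalar product $\langle Y^A,v\rangle$.** Its expectation is
$$
\sum_{t=1}^n\chi(t/n)\sum_{k\ge t}(\eta h_k^2+f_kh_k).
$$
By Lemma 5.4, $\sum_{k\ge t}h_k^2\ge ct^{2b-1}$, and the partial sums of $(h_k)$ are bounded. Abel summation gives $|\sum_{k\ge t}f_kh_k|\le Cf_t$. The expectation is therefore at least $cn^{2b}-Cn^\kappa$.

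The Hankel matrix $(h_{t+j})$, with $1\le t\le n$ and $j\ge0$, has operator norm at most $\|H\|_\infty$. The matrix $(a_{t+j}(\gamma^*))$ has Hilbert–Schmidt norm at most $Cn^\kappa$. By (5.2), the standard deviation of $\langle Y^A,v\rangle$ is at most $Cn^\kappa$. As $\kappa<2b$,
$$
\mathbb P\big(\langle Y^A,v\rangle\ge cn^{2b}\big)\to1 . \tag{5.14}
$$

**2. Localization of $v$.** Put $\xi=|1+z^2|$ and $\omega=n^{2b-1}$. The function $A$ is bounded on $\{\xi\le1\}$, and $\xi^b\le\omega^b(1+\xi^2/\omega^2)$. Thus, for each integer $m\ge1$,
$$
|A|^2\xi^b\le C\omega^b(1+\xi^2/\omega^2)+|A|^2\xi^{2m}.
$$
The polynomial $(1+z^2)^mv$ has degree less than $n+2m$, so $\|\xi^mv\|_\infty^2\le(n+2m)\|\xi^mv\|_2^2$. Taking $m$ large, Lemma 5.4(c) gives
$$
\mathbb E\int|A|^2|v|^2\xi^b\le Cn^{2b}\big(\omega^b+n\omega^{2m}\big)\le Cn^{2b}\omega^b . \tag{5.15}
$$

**3. Proof of (5.13).** Since $Y^A=T(A)r$, the Cauchy–Schwarz inequality gives
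$$
\langle Y^A,v\rangle^2=\Big|\int Ar\bar v\Big|^2\le\int|r|^2\xi^{-b}\ \int|A|^2|v|^2\xi^b .
$$
By (5.14), (5.15) and Markov's inequality,
$$
\int|r|^2\xi^{-b}\gtrsim_{\mathbb P}n^{2b}\omega^{-b}=n^{3b-2b^2}.
$$
In Example 1, $G=D/A$. In Example 2, $G=D/A-(F/A)\log(1-z)$, where $F/A$ is bounded and $\|T(\log(1-z))\|\le C\log n$. In both cases (5.6) yields
$$
R_n\ge c\int|r|^2\xi^{-b}-C\|r\|^2\log n .
$$
The last term is $O_{\mathbb P}(n^{2\kappa}\log n)$, which proves (5.13).

**4. The second derivative.** We show that $\sup_\Theta|S_n''|=O_{\mathbb P}(n)$. Fix $0<s<1-2d$ and set
$$
\Psi(z)=(1+z^2)^{-2b}(1-z)^{-s}.
$$
Then $\Psi\in\mathcal H^1$ and $|\arg\Psi|\le(2b+s)\pi/2<\pi/2$. By (5.6),
$$
|\partial_\gamma A_\gamma/A_\gamma|^2+|\partial_\gamma^2A_\gamma/A_\gamma|\le C|\Psi|
$$
uniformly in $\gamma$. Equation (5.10) and Lemma 5.1(a) therefore give, for all $\gamma\in\Theta$,
$$
|S_n''(\gamma)|\le C\int|e(\gamma)|^2|\Psi|\le C\int|X|^2|\Psi| .
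$$

We have $\mathbb E|X(z)|^2=\int|A(\zeta)|^2K_n(z\bar\zeta)\,d\lambda(\zeta)$. The kernel $K_n$ is at most $Cn$ times the Poisson kernel of radius $1-1/n$, and $|\Psi|\le C\operatorname{Re}\Psi$. Hence
$$
\int K_n(z\bar\zeta)|\Psi(z)|\,d\lambda(z)\le Cn\,|\Psi((1-1/n)\zeta)|\le Cn\,|\Psi(\zeta)| .
$$
The last step uses $|1-tu|\ge|1-u|/2$ for $|u|=1$ and $0\le t\le1$. It follows that $\mathbb E\int|X|^2|\Psi|\le Cn\int|A|^2|\Psi|$. This last integral is finite, because $A$ is bounded outside any neighborhood of $1$ and $2d+s<1$.

**5. Conclusion.** In cases (i) and (ii), $3b-2b^2>1/2$. So (5.5) and (5.13) give $|S_n'(\gamma^*)|\gtrsim_{\mathbb P}n^{3b-2b^2}$. Either $\widehat\gamma_n$ is an endpoint of $\Theta$ or $S_n'(\widehat\gamma_n)=0$. Therefore
$$
|\widehat\gamma_n-\gamma^*|\ge\min\Big\{\eta,\frac{|S_n'(\gamma^*)|}{\sup_\Theta|S_n''|}\Big\}\gtrsim_{\mathbb P}n^{-\alpha(b)} .
$$

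In case (iii), $d<1/4$ and (5.11) applies. By (5.13), $\mathbb P(R_n\ge0)\to1$, and there is $c>0$ with $\mathbb P(R_n\ge c\sqrt n)\ge1/2$ for large $n$. The variable $Z_n/\sqrt n$ is independent of $R_n$ and converges in law to $Z\sim\mathcal N(0,M^*)$. Hence
$$
\liminf_n\mathbb P(\widehat\gamma_n>\gamma^*)\ge\tfrac14+\tfrac12\mathbb P(Z>-c)>\tfrac12 .\qquad∎
$$

### 5.2 Proofs of the auxiliary lemmas

We write $\langle f\rangle_I$ for the average of $f$ over an arc $I$. The first lemma is classical (see [15] and [5]). We include its proof because the uniformity of the constants matters.

**Lemma 5.1.** *Let $\Psi\in\mathcal H^1$ satisfy $|\arg\Psi|\le\beta\pi/2$ with $0<\beta<1$, and put $c_\beta=\cos(\beta\pi/2)$.*

*(a) For $B\in\mathcal H^\infty$ with real coefficients and $x\in\mathbb R^n$,*
$$
\int|T(B)x|^2|\Psi|\le c_\beta^{-2}\|B\|_\infty^2\int|x|^2|\Psi| .
$$

*(b) If $\Psi$ is holomorphic and zero-free near the closed disc, then $\langle|\Psi|\rangle_I\langle|\Psi|^{-1}\rangle_I\le Cc_\beta^{-2}$ for every arc $I$, with an absolute constant $C$.*

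*Proof.* (a) Let $y=T(B)x$. Then $\Psi(Bx-y)\in z^n\mathcal H^1$, so its integral against $\bar y$ vanishes. Thus
$$
c_\beta\int|y|^2|\Psi|\le\operatorname{Re}\int\Psi|y|^2=\operatorname{Re}\int\Psi Bx\bar y,
$$
and the Cauchy–Schwarz inequality concludes.

(b) There is a point $z_I$ of the disc whose Poisson kernel is at least $c/\lambda(I)$ on $I$, with $c$ absolute. Hence $c_\beta\langle|\Psi|\rangle_I\le\langle\operatorname{Re}\Psi\rangle_I\le C|\Psi(z_I)|$. Multiply this by the same inequality for $1/\Psi$. ∎

The next lemma uses (L3) on both sides of $\gamma^*$. It is in the spirit of Glaeser's inequality [12], where a sign constraint limits the size of a derivative.

**Lemma 5.2.** *Consider an admissible model, a coordinate $j$ and an integer $\ell\ge2$. For $N\ge2$ and $\rho=1-1/N$, there are functions $\Phi_+,\Phi_-$, holomorphic with positive real part near the closed disc, such that for $|z|\le1$*
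$$
|G_j(\rho z)|\le CN^{1/\ell}\big(|\Phi_+(z)|+|\Phi_-(z)|\big),
$$
$$
|A(\rho z)|\big(1+|\Phi_\pm(z)|\big)\le C\sum_{l=0}^{\ell-1}|\partial_j^lA_{\gamma^*}(\rho z)|\le C'N .
$$
*The constants $C,C'$ do not depend on $N$.*

*Proof.* Let $|\zeta|<1-1/(2N)$. By (L2), $|\partial_j^lA_\gamma(\zeta)|\le CN$ for $l\le\ell$ and $\gamma\in\Theta$. Consider the Taylor polynomial
$$
Q(s,\zeta)=\sum_{l=0}^{\ell-1}\frac{s^l}{l!}\,\partial_j^lA_{\gamma^*}(\zeta).
$$
Let $\tau=cN^{-1/\ell}$ with $c\le1$ small. For real $|s|\le\tau$, the Taylor remainder is at most $CN\tau^\ell\le c_0/2$. By (L3), $Q(s,\zeta)\ne0$ for these $s$.

Write
$$
\frac{Q(s,\zeta)}{A(\zeta)}=1+\sum_{l=1}^{\ell-1}q_l(\zeta)s^l=\prod_{l=1}^{\ell-1}\big(1-sx_l(\zeta)\big),
$$
where the $x_l$ are the roots of $x^{\ell-1}+q_1x^{\ell-2}+\dots+q_{\ell-1}$, counted with multiplicity. Then $\sum_lx_l=-G_j$, and $|x_l|\le1+\max_k|q_k|$ by Cauchy's bound. Since $Q$ has no zero in $[-\tau,\tau]$, every $\tau x_l$ lies in
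$$
\Omega=\mathbb C\setminus\big((-\infty,-1]\cup[1,\infty)\big).
$$

The principal branch of $\arcsin$ maps $\Omega$ onto the strip $|\operatorname{Re}y|<\pi/2$. So the functions $\varphi_\pm(x)=\exp(\pm i\arcsin x)$ have positive real part on $\Omega$. They satisfy $\varphi_+-\varphi_-=2ix$ and $\varphi_+\varphi_-=1$, whence $|\varphi_\pm(x)|\le1+2|x|$. Define
$$
\Phi_\pm(z)=\sum_{l=1}^{\ell-1}\varphi_\pm\big(\tau x_l(\rho z)\big).
$$
The individual roots need not be holomorphic. These sums are, because the residue theorem expresses them locally as contour integrals that depend holomorphically on $z$. Finally, $\Phi_+(z)-\Phi_-(z)=-2i\tau G_j(\rho z)$ gives the first inequality, and the bounds on $\varphi_\pm$ and $x_l$ give the second. ∎

**Lemma 5.3.** *Let $0<\kappa\le1/4$. Let $B$ be holomorphic near the closed disc with real coefficients, let $W$ be positive and continuous on the circle, and put $U=(1+|B|)W$. Suppose that*
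$$
\sum_kk^{1-2\kappa}B_k^2\le K,\qquad\sup_I\langle W\rangle_I\langle W^{-1}\rangle_I\le K,\qquad\|U\|_{1/\kappa}\le K .
$$
*Then, for $n\ge2$ and a constant $C$ depending only on $\kappa$ and $K$,*
$$
\mathbb E\int|Y^B|^2W\le Cn^{3\kappa-2\kappa^2}.
$$

*Proof.* **1. Reduction to arcs.** For $|z|=1$ and $j\ge0$,
$$
\sum_{t=1}^nB_{t+j}z^t=\int\big(B(\zeta)-B(z)\big)\sum_{t=1}^n(z\bar\zeta)^t\,\bar\zeta^{\,j}\,d\lambda(\zeta).
$$
Bessel's inequality gives
$$
\mathbb E\int|Y^B|^2W\le\iint|B(\zeta)-B(z)|^2W(z)K_n(z\bar\zeta)\,d\lambda(\zeta)\,d\lambda(z).
$$

For each power of two $L\in[2,n]$, let $\mathcal I_L$ consist of the $L$ arcs of length $4\pi/L$ centered at the $L$-th roots of unity. Given two points at angular distance $u$, take the largest such $L$ with $u\le2\pi/L$. The two points lie in a common arc of $\mathcal I_L$. Moreover either $2L>n$ or $u>\pi/L$, so $K_n(e^{iu})\le4L^2$. Therefore
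$$
\mathbb E\int|Y^B|^2W\le16\sum_L\sum_{I\in\mathcal I_L}J_I, \tag{5.16}
$$
where $J_I$ is the average of $|B(\zeta)-B(z)|^2W(z)$ over $I\times I$.

**2. A single arc.** We omit the index $I$ in averages. Put $q=1/\kappa$ and
$$
V=|B-\langle B\rangle|,\qquad V_I=\langle V^q\rangle^{1/q},\qquad U_I=\langle U^q\rangle^{1/q},\qquad P_1=V^{2-2\kappa},\qquad P_2=(U/W)^{2\kappa}.
$$
The difference $|B(\zeta)-B(z)|$ is at most $V(\zeta)+V(z)$, and also at most $(U/W)(\zeta)+(U/W)(z)$. Raise the first bound to the power $2-2\kappa$ and the second to the power $2\kappa$. This gives
$$
J_I\le C\big(\langle P_1P_2W\rangle+\langle P_1\rangle\langle P_2W\rangle+\langle P_1P_2\rangle\langle W\rangle+\langle P_1W\rangle\langle P_2\rangle\big).
$$

Since $W\le U$, we have $P_2W\le U$. By Hölder's inequality, each of the first two terms is at most $V_I^{2-2\kappa}U_I$, as $\kappa(3-2\kappa)\le1$. For the other two terms, Hölder's inequality and $W\le U^{1-2\kappa}W^{2\kappa}$ give
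$$
\begin{aligned}
\langle P_1P_2\rangle&\le V_I^{2-2\kappa}U_I^{2\kappa}\langle W^{-1}\rangle^{2\kappa},&\qquad\langle W\rangle&\le U_I^{1-2\kappa}\langle W\rangle^{2\kappa},\\
\langle P_1W\rangle&\le V_I^{2-2\kappa}U_I^{1-2\kappa}\langle W\rangle^{2\kappa},&\qquad\langle P_2\rangle&\le U_I^{2\kappa}\langle W^{-1}\rangle^{2\kappa}.
\end{aligned}
$$
In the left column, the reciprocals of the Hölder exponents sum to $4\kappa$ and $5\kappa-4\kappa^2$ respectively. Both sums are at most $1$ because $\kappa\le1/4$. The right column is the same computation without the factor $P_1$. Using the hypothesis on $W$, we obtain
$$
J_I\le CV_I^{2-2\kappa}U_I . \tag{5.17}
$$

**3. Summation.** The arcs of $\mathcal I_L$ cover the circle twice, so $\sum_{I\in\mathcal I_L}U_I^q=L\|U\|_q^q\le CL$.

The fractional Sobolev space $W^{1/2-\kappa,2}(0,1)$ embeds continuously in $L^{1/\kappa}(0,1)$ (Theorem 6.7 of [8]). For a function with mean zero, the $L^2$ norm is bounded by the fractional seminorm. Viewing $I$ as an interval and rescaling, we get
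$$
V_I^2\le CL^{2\kappa}\iint_{I\times I}\frac{|B(e^{ix})-B(e^{iy})|^2}{|x-y|^{2-2\kappa}}\,dx\,dy .
$$
Summing over $I$ and using Parseval's identity,
$$
\sum_{I\in\mathcal I_L}V_I^2\le CL^{2\kappa}\sum_kB_k^2\int_{\mathbb R}\frac{|e^{iku}-1|^2}{|u|^{2-2\kappa}}\,du\le CL^{2\kappa}\sum_kk^{1-2\kappa}B_k^2\le CL^{2\kappa}.
$$
By (5.17) and Hölder's inequality for sums,
$$
\sum_{I\in\mathcal I_L}J_I\le C\Big(\sum_IV_I^2\Big)^{1-\kappa}\Big(\sum_IU_I^q\Big)^\kappa\le CL^{3\kappa-2\kappa^2}.
$$
Summation over the powers of two in (5.16) completes the proof. ∎

**Lemma 5.4.** *Let $0<b<1/2$ and let $m\ge0$ be an integer.*

*(a) The partial sums of $H$ are uniformly bounded on the closed disc.*

*(b) We have $h_k^2+h_{k+1}^2\sim k^{2b-2}$, and the coefficients of $(1+z^2)^mH$ are $O(k^{b-1-m(1-2b)})$.*

*(c) Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $[1/4,7/8]$ and equal to $1$ on $[1/2,3/4]$. The vector $v_t=\chi(t/n)Y_t^H$ satisfies*
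$$
\mathbb E\|(1+z^2)^mv\|_2^2\le C_m\,n^{2b-2m(1-2b)} .
$$

*Proof.* (a) We use two classical estimates (Theorems 2.1 and 2.2 of [13]). Let $f$ be a real $\mathcal C^2$ function on an interval of length at most $L$, and let $\Sigma$ be the sum of $e^{if(k)}$ over the integers of this interval.

- If $f'$ is monotone and stays at distance at least $y$ from $2\pi\mathbb Z$, then $|\Sigma|\le C/y$.
- If $y\le|f''|\le4y$, then $|\Sigma|\le C(Ly^{1/2}+y^{-1/2})$.

Take $f(x)=x^{2b}+ux$ with $|u|\le\pi$, on any subinterval of a dyadic block $[L,2L)$. The second estimate gives $|\Sigma|\le CL^{1-b}$. Call the block exceptional if $bL^{2b-1}/2\le|u|\le3bL^{2b-1}$. The number of exceptional blocks is bounded uniformly in $u$. On the other blocks, $bL^{2b-1}/2\le|f'|\le\pi+1$, and the first estimate gives $|\Sigma|\le CL^{1-2b}$.

By Abel summation, a block contributes $O(1)$ to a partial sum of $\sum_kk^{b-1}e^{if(k)}$ if it is exceptional, and $O(L^{-b})$ otherwise. This proves the bound on the circle, and the maximum principle extends it to the disc.

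(b) The phases of $h_k$ and $h_{k+1}$ differ by $\pi/2+o(1)$, which gives the first assertion. Next, $h_k=\operatorname{Re}(i^k\theta(k))$ with $\theta(x)=x^{b-1}e^{ix^{2b}}$, and
$$
|\theta^{(m)}(x)|\le C_mx^{b-1-m(1-2b)}\qquad(x\ge1).
$$
Multiplication by $1+z^2$ replaces the coefficient $i^k\theta(k)$ by $i^k(\theta(k)-\theta(k-2))$. After $m$ iterations we obtain an $m$-th finite difference of $\theta$, which is bounded by means of $\theta^{(m)}$.

(c) The coefficient of $\varepsilon_{-j}$ in $v_t$ is $\operatorname{Re}(i^{t+j}\theta_j(t))$, where $\theta_j(x)=\chi(x/n)\theta(x+j)$. This function is smooth and supported in $[n/4,n]$. By Leibniz's rule,
$$
|\theta_j^{(m)}|\le C_m\,n^{-m(1-2b)}(n+j)^{b-1}.
$$
The differencing argument of (b) gives
$$
\mathbb E\|(1+z^2)^mv\|_2^2\le C_m\,n^{1-2m(1-2b)}\sum_{j\ge0}(n+j)^{2b-2}\le C_m\,n^{2b-2m(1-2b)}.\qquad∎
$$
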